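\documentclass[11pt,envcountsame,envcountsect,runningheads]{llncs}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,xspace}

\newcommand{\CPDLreg}{CPDL$_{reg}$\xspace}
\newcommand{\EXPTIME}{\textsc{Exp\-Time}\xspace}
\newcommand{\cL}{$\mathcal{C}\!\mathit{L}$\xspace}
\newcommand{\dm}[1]{\langle#1\rangle}
\newcommand{\aut}{\mathbf{A}}
\newcommand{\Aut}{\mathbb{A}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\Lab}{\mathit{Label}}
\newcommand{\RF}{\mathit{RFmls}}
\newcommand{\DF}{\mathit{DFmls}}
\newcommand{\Unsat}{\mathsf{unsat}}
\newcommand{\Sat}{\mathsf{sat}}
\newcommand{\Inc}{\mathsf{incomplete}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\lto}{\rightsquigarrow}
\newcommand{\rForm}{(\mathit{forming}\textrm{-}\mathit{state})}
\newcommand{\rTrans}{(\mathit{trans})}
\newcommand{\rConv}{(\mathit{conv})}
\newcommand{\myEnd}{\mbox{}\hfill{\scriptsize$\vartriangleleft$}}

\title{A Short Correctness Proof for Cut-Free ExpTime Tableaux for Converse-PDL with Regular Inclusion Axioms}
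\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Correctness Proof for Cut-Free Tableaux for \CPDLreg}
\institute{}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
We give a short proof that Nguyen's cut-free tableau calculus for \CPDLreg, that is, Converse-PDL with regular inclusion axioms given by finite automata, is sound and complete and yields an \EXPTIME decision procedure. The proof covers global assumptions and every search strategy. It takes the states of the tableau themselves as the worlds of a model, and it handles cycles of static rules in both directions by one counting argument. We assume one bookkeeping correction to the original pseudocode, and show by an example that soundness fails without a correction.
\end{abstract}

\section{Introduction}

The logic \CPDLreg adds to propositional dynamic logic with converse~\cite{HKT00} the inclusion axioms of regular grammar logics with converse~\cite{DdN05}. Dunin-K\c{e}plicz, Nguyen and Sza{\l}as~\cite{DNS11} studied it as a framework for multi-agent logics and gave an \EXPTIME tableau procedure with analytic cuts. Nguyen~\cite{Nguyen11} removed the cuts by adapting the global state caching of Gor\'e and Widmann~\cite{GW09,GW10}. His main theorem says that a finite set of formulas is satisfiable w.r.t.\ finitely many global assumptions iff its tableau has a consistent marking~\cite[Theorem~3.4]{Nguyen11}. An \EXPTIME decision procedure follows~\cite[Theorem~5.2]{Nguyen11}.

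The soundness proof in~\cite{Nguyen11} realizes each eventuality by a loop with four invariants. The completeness proof introduces model graphs, with their own notions of trace, consistency and saturation, and then runs a further procedure that assembles a model graph from paths of the tableau. Each direction needs its own argument that a chosen sequence of static rules terminates.

In this paper we prove both theorems, for the same calculus, without these constructions. There are three ingredients.
\begin{itemize}
\item One inequality, obtained by summing weights around a cycle, replaces both termination arguments (Lemma~\ref{lem:cycle}).
\item For soundness, we mark the nodes that hold somewhere in a given model. Eventualities are realized by induction on the length of a shortest witness.
\item For completeness, the worlds are the states of the marking. A state is made to satisfy the input-language formulas of \emph{all} the nodes that lead to it by static rules. Hence no node has to be copied or merged.
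\end{itemize}
The proof uses no lemma of~\cite{Nguyen11}. One point in that paper needs a correction. Its text requires the predecessors of an incomplete state to be re-expanded, but its pseudocode skips those that already have status $\Sat$. With this omission the theorem is false (Example~\ref{ex:sat}), so we follow the text.

Several of our tools are well known. ``And-or'' graphs with caching, and the deletion of nodes with unfulfilled eventualities, go back to Pratt~\cite{Pratt80}. Markings and traces are as in Nguyen and Sza{\l}as~\cite{NS09}. Ranks of eventualities are a simple case of the signatures of Streett and Emerson~\cite{SE89}. Closing a frame under inclusion axioms by means of derivable words is standard for grammar logics; see Demri and de~Nivelle~\cite{DdN05}. The closest proofs in style are those of Kaminski, Schneider and Smolka~\cite{KSS11} for Pratt-style elimination procedures, and of Kaminski and Smolka~\cite{KS12} for a tableau procedure for modal logic with eventualities. They too select the sets satisfied in a model and, conversely, use surviving sets as worlds. These proofs concern other procedures and do not treat inclusion axioms. Gor\'e and Widmann~\cite{GW10} treat Converse-PDL without cuts, and detect cycles within one world by annotations on the nodes. Nguyen's calculus has no such annotations, and Lemma~\ref{lem:cycle} is what makes the direct approach work for it.

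Section~\ref{sec:prel} defines the logic. Section~\ref{sec:calc} presents the calculus and states the main theorem, which is proved in Section~\ref{sec:proofs}. Section~\ref{sec:proc} derives the decision procedure, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prel}

Let $\Sigma$ be a finite set of \emph{simple programs}, consisting of atomic programs $\sigma$ and their converses $\sigma^-$, with $(\sigma^-)^-=\sigma$. Negations and converses can be pushed inwards, so we define \emph{base formulas} and \emph{programs} directly in normal form:
\begin{align*}
\varphi &::= \top \mid \bot \mid p \mid \lnot p \mid \varphi\land\varphi \mid \varphi\lor\varphi \mid \dm{\alpha}\varphi \mid [\alpha]\varphi\\
\alpha &::= \sigma \mid \alpha;\alpha \mid \alpha\cup\alpha \mid \alpha^* \mid \varphi?
\end{align*}
Here $p$ is a proposition and $\sigma\in\Sigma$. We write $\overline\varphi$ for the normal form of $\lnot\varphi$. Literals count as one symbol, so $\varphi$ and $\overline\varphi$ have the same length.

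A \emph{Kripke model} $M$ has a set of worlds, a set $p^M$ of worlds for each $p$, and a binary relation $\sigma^M$ for each $\sigma\in\Sigma$, with $(\sigma^-)^M=(\sigma^M)^{-1}$. The constructors $;$, $\cup$ and ${}^*$ denote composition, union and reflexive-transitive closure, and $(\varphi?)^M=\{(x,x)\mid x\models\varphi\}$. The connectives and modalities have their usual meaning.

Let $S$ be a finite set of rules $\sigma\to\varrho_1\ldots\varrho_k$ over $\Sigma$. We write $\sigma\Rightarrow^*\gamma$ if the word $\gamma$ is derivable from $\sigma$ in zero or more steps. We call $S$ a \emph{symmetric regular semi-Thue system} if:
\begin{itemize}
\item with each rule $\sigma\to\varrho_1\ldots\varrho_k$ it contains $\sigma^-\to\varrho_k^-\ldots\varrho_1^-$;
\item each language $\{\gamma\mid\sigma\Rightarrow^*\gamma\}$ is recognized by a finite automaton $\aut_\sigma$.
\end{itemize}
The automata $\aut_\sigma$ are part of the input. Such a system determines a \CPDLreg logic $L$. An \emph{$L$-model} is a Kripke model with $\varrho_1^M\circ\cdots\circ\varrho_k^M\subseteq\sigma^M$ for every rule of $S$. A set $X$ of formulas is \emph{$L$-satisfiable w.r.t.\ $\Gamma$} if in some $L$-model $\Gamma$ is true at all worlds and $X$ is true at some world.

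Automata are nondeterministic and have no $\varepsilon$-transitions. We write $I_A$, $\delta_A$, $F_A$ and $\mL(A)$ for the initial states, transitions, accepting states and language of $A$. A program $\alpha$ is a regular expression whose letters $\omega$ are simple programs and tests. Let $\Aut_\alpha$ be an automaton for its language. Let $\aut_\alpha$ be an automaton for the language obtained by substituting $\mL(\aut_\sigma)$ for each letter $\sigma\in\Sigma$, leaving tests unchanged. Standard constructions give both in polynomial time.

We read a word $\gamma$ as the composition of its letters and put $A^M=\bigcup_{\gamma\in\mL(A)}\gamma^M$. In an $L$-model, $\sigma\Rightarrow^*\gamma$ implies $\gamma^M\subseteq\sigma^M$, by induction on the derivation. Since also $\sigma\Rightarrow^*\sigma$, every $L$-model satisfies
\begin{equation}\label{eq:aut}
\alpha^M=\Aut_\alpha^M=\aut_\alpha^M .
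\end{equation}

\section{A Tableau Calculus for \CPDLreg}\label{sec:calc}

Fix $S$, its automata, its logic $L$, and finite sets $X$ and $\Gamma$ of base formulas. This section restates the calculus \cL of~\cite{Nguyen11}.

Besides base formulas, the calculus uses \emph{auxiliary formulas}
\[ [A,q]\varphi,\qquad \Box_\omega[A,q]\varphi,\qquad \dm{A,q}\varphi,\qquad \dm{\omega}\dm{A,q}\varphi, \]
where $\varphi$ is a base formula. The pair $A,q$ is interpreted as the automaton $A$ started in $q$, and $\Box_\omega$ means the same as $[\omega]$. Formulas of the last two forms are called \emph{eventualities}. Table~\ref{tab:rules} lists the \emph{reducible} formulas and their \emph{alternatives}. By~\eqref{eq:aut} and the semantics, a reducible formula is true at a world of an $L$-model iff one of its alternatives is true there.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
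\setlength{\tabcolsep}{6pt}
\begin{tabular}{|l|l|}
\hline
formula & alternatives\\
\hline
$\varphi\land\psi$ & $\{\varphi,\psi\}$\\
$\varphi\lor\psi$ & $\{\varphi\}$ and $\{\psi\}$\\
$[\alpha]\varphi$ & $\{[\aut_\alpha,q]\varphi\mid q\in I_{\aut_\alpha}\}$\\
$\dm{\alpha}\varphi$, $\alpha\notin\Sigma$ not a test & $\{\dm{\Aut_\alpha,q}\varphi\}$ for each $q\in I_{\Aut_\alpha}$\\
$[A,q]\varphi$ & $\{\Box_\omega[A,q']\varphi\mid(q,\omega,q')\in\delta_A\}$, enlarged by $\varphi$ if $q\in F_A$\\
$\Box_{\psi?}\chi$ & $\{\overline\psi\}$ and $\{\chi\}$\\
\hline
$\dm{A,q}\varphi$ & $\{\dm{\omega}\dm{A,q'}\varphi\}$ for each $(q,\omega,q')\in\delta_A$, and $\{\varphi\}$ if $q\in F_A$\\
$\dm{\psi?}\chi$ & $\{\psi,\chi\}$\\
\hline
\end{tabular}
\medskip
\caption{Reducible formulas. Those in the last two rows are called \emph{repeatable}.}\label{tab:rules}
\end{table}

\paragraph{Nodes and rules.}
A tableau is a rooted graph whose nodes are \emph{states} (``and''-nodes) and \emph{non-states} (``or''-nodes). The \emph{contents} of a node $v$ are three sets that never change: its label $\Lab(v)$, its reduced formulas $\RF(v)$ and its disallowed formulas $\DF(v)$. The root $\nu$ is a non-state with contents $(X\cup\Gamma,\emptyset,\emptyset)$. The rules below give successors to a node with contents $(Y,R,D)$, with one edge for each conclusion. All rules but $\rTrans$ are called \emph{static}.
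\begin{itemize}
\item A \emph{reduction} applies to a non-state and a reducible formula $\varphi\in Y\setminus R$, called \emph{principal}. Each alternative $Z$ of $\varphi$ gives a non-state $((Y\setminus\{\varphi\})\cup Z,\,R',\,D)$. Here $R'=R$ if $\varphi$ is repeatable, and $R'=R\cup\{\varphi\}$ otherwise.
\item $\rForm$ applies to a non-state to which no reduction applies. It gives a state with the same contents.
\item $\rTrans$ applies to a state. Each $\dm{\sigma}\chi\in Y$ with $\sigma\in\Sigma$ gives a new non-state $(\{\chi\}\cup\{\psi\mid\Box_\sigma\psi\in Y\}\cup\Gamma,\,\emptyset,\,\emptyset)$, called a \emph{$\sigma$-successor}. There may be none.
\item $\rConv$ for a formula $\chi$ gives the non-states $(Y\cup\{\chi\},R,D)$ and $(Y,R,D\cup\{\chi\})$. It is used only in step (C) below.
\end{itemize}
The root and the nodes created by $\rTrans$ are \emph{entry nodes}. Each entry node starts a \emph{local graph}, and the non-state successors of a non-state are placed in the same local graph. Nodes are cached: an existing node is reused instead of creating two states, or two nodes of one local graph, with the same contents.

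If an entry node is a $\sigma$-successor of $u$, the nodes of its local graph have \emph{origin} $(u,\sigma)$. Such a node $v$ \emph{requests} $\chi$ if $\Box_{\sigma^-}\chi\in\Lab(v)$. The request is \emph{met} if $\chi\in\Lab(u)\cup\RF(u)$. An unmet request is \emph{refused} if $\chi\in\DF(u)$, and \emph{open} otherwise. A node has a \emph{clash} if its label contains $\bot$, or a formula and its negation.

\paragraph{Construction.}
Nodes may be marked $\Unsat$, and states may be marked $\Inc$. A node with neither mark is \emph{live}. Starting from $\nu$, the following steps are performed in any order, each only when it changes something.
\begin{description}
\item[(E)] Expand an unexpanded live node by a reduction, by $\rForm$ or by $\rTrans$.
\item[(I)] If a node with origin $(u,\sigma)$ has an open request $\chi$, mark $u$ as $\Inc$ for $\chi$.
\item[(C)] If $v$ has an edge to a state that is $\Inc$ for $\chi$, delete this edge and re-expand $v$ by $\rConv$ for $\chi$.
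\item[(D)] Delete the local graphs of the successors of an $\Inc$ state.
\item[(U)] Mark $v$ as $\Unsat$ if it has a clash or a refused request, or is an expanded non-state whose successors are all $\Unsat$, or is a state with an $\Unsat$ successor.
\end{description}
A graph obtained in this way is a \emph{\cL-tableau for $(X,\Gamma)$} if
\begin{equation}\label{eq:fin}
\parbox{11cm}{every live node is expanded, has no clash, has all its requests met, and has no $\Inc$ successor.}
\end{equation}
As long as \eqref{eq:fin} fails, some step is available.

\begin{lemma}\label{lem:size}
Every sequence of steps creates at most exponentially many nodes and takes at most exponential time in the size of $X$, $\Gamma$ and the automata $\aut_\sigma$.
\end{lemma}
\begin{proof}
Take the subformulas of $X\cup\Gamma$, including those inside tests, and their negations. Add the auxiliary formulas built from $\aut_\alpha$ and $\varphi$ for each $[\alpha]\varphi$ among them, and from $\Aut_\alpha$ and $\varphi$ for each $\dm\alpha\varphi$. The resulting set has polynomial size $n$ and contains every formula used. So there are at most $8^n$ possible contents. States are never deleted and are expanded at most once. Hence at most $8^n$ states and $1+n8^n$ local graphs are ever created, and each local graph has at most $8^n$ nodes. A node is expanded, re-expanded, deleted and marked $\Unsat$ at most once each, and marked $\Inc$ for at most $n$ formulas. Each step takes time polynomial in the sizes of the graph and the input.\myEnd
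\end{proof}

\paragraph{Markings.}
An edge \emph{unfolds} an eventuality $\theta$ to $\theta'$ in the following cases:
\begin{itemize}
\item $\theta=\dm{A,q}\varphi$ is principal and the edge belongs to the alternative $\{\theta'\}$;
\item $\theta=\dm{\psi?}\theta'$ is principal;
\item the edge was created by $\rTrans$ for $\theta=\dm{\sigma}\theta'$.
\end{itemize}
A \emph{trace} of an eventuality $\theta_0\in\Lab(v_0)$ is a sequence $(v_0,\theta_0),\ldots,(v_k,\theta_k)$ along a path, in which $\theta_0,\ldots,\theta_{k-1}$ are eventualities. For each $i<k$, either the edge from $v_i$ to $v_{i+1}$ unfolds $\theta_i$ to $\theta_{i+1}$, or $v_i$ is a non-state at which $\theta_i$ is not principal and $\theta_{i+1}=\theta_i$. Thus $\theta_i\in\Lab(v_i)$ for all $i$. The trace is a \emph{$\Diamond$-realization} if $\theta_k$ is a base formula.

A trace that is not yet a $\Diamond$-realization can be continued along any edge leaving a non-state. It can also be continued from a live state of a tableau. Indeed, repeatable formulas never enter $\RF$, so an eventuality in the label of a state has the form $\dm\sigma\dm{A,q}\varphi$ with $\sigma\in\Sigma$.

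A \emph{marking} of a tableau is a subgraph that contains the root, at least one outgoing edge of each of its non-states, and all outgoing edges of each of its states. It is \emph{consistent} if it has no $\Unsat$ node and, at each of its nodes, each formula $\dm{A,q}\varphi$ of the label has a $\Diamond$-realization inside the marking.

\paragraph{Relation to the original pseudocode.}
The function \texttt{Tableau} of~\cite{Nguyen11} schedules the steps above. It prefers unary reductions, tests each new node at once for clashes and unmet requests, and propagates marks at once by (C) and (U). It also assigns a status $\Sat$ to clash-free states without diamonds, and propagates it dually to $\Unsat$. This status does not occur in the definition of a consistent marking. However, the code skips nodes with status $\Sat$ when it propagates marks, so it can miss a step (C).

\begin{example}\label{ex:sat}
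Let $S=\Gamma=\emptyset$, $\psi=p\lor[\sigma^-]p'$ and $X=\{\dm{\sigma\cup\sigma}\psi\}$. Use the obvious automata with initial state $0$ and accepting state $1$. The set $X$ is satisfiable. The root is followed by a node labelled $\dm{A,0}\psi$, a node labelled $\dm\sigma\dm{A,1}\psi$, and a state $u$. Below $u$ the graph branches on $\psi$.

Expand the branch for $p$ first. It ends in a state labelled $\{p\}$, from which $\Sat$ spreads to $u$ and up to the root. The other branch then makes the open request $[\aut_{\sigma^-},1]p'$. So $u$ becomes $\Inc$ and loses its successor, but its predecessor is not re-expanded. In the returned graph $\dm{A,0}\psi$ has no $\Diamond$-realization, so there is no consistent marking.\myEnd
\end{example}

To correct the code, reset every status $\Sat$ to $\mathsf{expanded}$ whenever a state is declared $\Inc$, and once more at the end. Alternatively, do not propagate $\Sat$. In either case every predecessor of an $\Inc$ state is re-expanded unless it is $\Unsat$. Every run then ends with~\eqref{eq:fin}, and so returns a \cL-tableau in our sense.\footnote{In the code, $\Inc$ may overwrite $\Unsat$ on a state. This is immaterial: by~\eqref{eq:fin}, a path from the root that avoids $\Unsat$ non-states meets no $\Inc$ state.}

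\begin{theorem}[Soundness and Completeness]\label{thm:main}
Let $L$ be the \CPDLreg logic of a symmetric regular semi-Thue system given with its automata. Let $X$ and $\Gamma$ be finite sets of base formulas, and let $G$ be any \cL-tableau for $(X,\Gamma)$. Then $X$ is $L$-satisfiable w.r.t.\ $\Gamma$ iff $G$ has a consistent marking.
\end{theorem}

\section{Proofs of Soundness and Completeness}\label{sec:proofs}

Because some formulas are repeatable, a local graph may contain cycles. The following lemma is all that we need to know about them.

\begin{lemma}\label{lem:cycle}
Consider a cycle of non-states in $G$. Suppose that exactly $m$ of its edges unfold an eventuality, the $i$-th of them unfolding $\theta_i$ to $\theta'_i$. Then $m\geq1$, and
\[ \sum_{i=1}^m c(\theta_i)\;\leq\;\sum_{i=1}^m c(\theta'_i) \]
for every function $c$ from formulas to natural numbers that is zero on base formulas.
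\end{lemma}
\begin{proof}
Along an edge between non-states, three sets can only grow: $\RF$, $\DF$, and the set of formulas of the form $[A,q]\varphi$ in $\Lab\cup\RF$. Reducing a non-repeatable formula enlarges the first. An edge of $\rConv$ enlarges the second or the third, since its formula $\chi$ has the form $[A,q]\varphi$ and, by (I), does not occur in the contents of the re-expanded node. So every edge of the cycle reduces a repeatable formula. Reducing a base formula $\dm{\psi?}\varphi$ decreases the total length of the label, hence $m\geq1$.

Now consider the sum of $c$ over the label. The $i$-th unfolding edge removes $\theta_i$, and adds $\theta'_i$ and at most a base formula besides. It therefore changes the sum by an amount not exceeding $c(\theta'_i)-c(\theta_i)$. The other edges leave the sum unchanged, and the total change around the cycle is zero.\myEnd
\end{proof}

\subsection{Soundness}

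Let $M$ be an $L$-model in which $\Gamma$ is true everywhere and $X$ is true somewhere. A world \emph{fits} a node $v$ if it satisfies all formulas of $\Lab(v)$ and none of $\DF(v)$. We say that $v$ \emph{holds at} $x$ if $x$ fits $v$ and, in case $v$ has an origin $(u,\sigma)$, some $x'$ with $(x',x)\in\sigma^M$ fits $u$.

Let $\theta$ be an eventuality $\dm{A,q}\varphi$ (respectively, $\dm\omega\dm{A,q}\varphi$) that is true at $x$. Then some word $\gamma$ (respectively, $\omega\gamma$), with $\gamma$ accepted by $A$ from $q$, leads from $x$ to a world satisfying $\varphi$. If $k$ is the least length of such a word, put $\rk_x(\theta)=2k+1$ (respectively, $2k$). Put $\rk_x=0$ on all other formulas.

An edge leaving a non-state is \emph{$x$-good} if both its ends hold at $x$ and, in case it unfolds $\theta$ to $\theta'$, we have $\rk_x(\theta')<\rk_x(\theta)$.

\begin{lemma}\label{lem:step}
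At any stage of the construction, let $v$ be a node that holds at $x$.
\begin{enumerate}
\item If $v$ is an expanded non-state, then an $x$-good edge leaves $v$.
\item If $v$ is a state and $w$ is its successor for $\dm\sigma\chi$, then $w$ holds at some $y$. If $\dm\sigma\chi$ is an eventuality, $y$ can be chosen with $\rk_y(\chi)<\rk_x(\dm\sigma\chi)$.
\item The node $v$ is not $\Unsat$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) A successor of $v$ has the origin of $v$ or no origin, so it holds at $x$ as soon as $x$ fits it. For $\rForm$ this is immediate. For $\rConv$, choose the edge according to whether $x\models\chi$. For a reduction, choose an alternative true at $x$. If the principal formula is an eventuality, choose the alternative that follows an accepting run for a shortest word; this lowers the rank.

(2) Choose $y$ with $(x,y)\in\sigma^M$ and $y\models\chi$. For an eventuality, choose it along a shortest word. Then $y$ fits $w$, and $x$ witnesses the condition on the origin.

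(3) Consider the first application of (U) to a node that holds somewhere. This node has no clash. If it has origin $(u,\sigma)$ and requests $\chi$, then $\chi$ is true at a world that fits $u$, so the request is not refused. The other two cases of (U) are excluded by (1) and (2).\myEnd
\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
If $X$ is $L$-satisfiable w.r.t.\ $\Gamma$, then $G$ has a consistent marking that consists of live nodes.
\end{lemma}
\begin{proof}
With $M$ as above, let $G_m$ be the subgraph induced by the live nodes that hold somewhere. By Lemma~\ref{lem:step}(3), it contains the root. By Lemma~\ref{lem:step}(3) and~\eqref{eq:fin}, a successor of a node of $G_m$ belongs to $G_m$ whenever it holds somewhere. So $G_m$ is a marking by Lemma~\ref{lem:step}(1,2).

For a fixed $x$, the $x$-good edges form no cycle, by Lemma~\ref{lem:cycle} with $c=\rk_x$. As $G$ is finite, following them from a node of $G_m$ that holds at $x$ leads to a state.

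Let $v\in G_m$ hold at $x$, and let $\theta\in\Lab(v)$ be an eventuality. We show by induction on $\rk_x(\theta)$ that $\theta$ has a $\Diamond$-realization from $v$ in $G_m$. Follow $x$-good edges from $v$. Either one of them unfolds $\theta$, or $\theta$ arrives at a state, where we use Lemma~\ref{lem:step}(2). In both cases we obtain a trace to a pair $(w,\theta')$ such that $w$ holds at some $y$ with $\rk_y(\theta')<\rk_x(\theta)$. If $\theta'$ is a base formula we are done. Otherwise the induction hypothesis applies.\myEnd
\end{proof}

\subsection{Completeness}

Let $G_m$ be a consistent marking. Discarding the nodes that are not reachable from the root within $G_m$ leaves a consistent marking, so we assume there are none. By~\eqref{eq:fin}, all nodes of $G_m$ are then live. In this subsection, nodes and paths are those of $G_m$.

Write $v\lto s$ if $s$ is a state and there is a path from $v$ to $s$, possibly of length zero, in which only the last node is a state.

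\begin{lemma}\label{lem:exit}
For every node $v$ there is a state $s$ with $v\lto s$.
\end{lemma}
\begin{proof}
Otherwise no state is reachable from $v$. Take a strongly connected component $C$ that is reachable from $v$ and that no edge leaves. It consists of non-states, each of which has an outgoing edge, and each of these edges lies on a cycle. By Lemma~\ref{lem:cycle}, some edge of $C$ unfolds an eventuality. The label at one end of this edge contains a formula $\dm{A,q}\varphi$. Its $\Diamond$-realization stays in $C$, and the last edge of that realization unfolds an eventuality to a base formula. A cycle through this edge contradicts Lemma~\ref{lem:cycle}, with $c$ equal to $1$ on eventualities and $0$ elsewhere.\myEnd
\end{proof}

For states $s$ and $t$, write $s\to_\sigma t$ if $w\lto t$ for some $\sigma$-successor $w$ of $s$. Define
\[ H(s)=\bigcup_{v\lto s}\Lab(v),\qquad\quad E_\sigma=\{(s,t)\mid s\to_\sigma t\ \text{ or }\ t\to_{\sigma^-}s\}. \]

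\begin{lemma}\label{lem:H}
For all states $s$ and $t$:
\begin{enumerate}
\item $\Gamma\cup\RF(s)\subseteq H(s)$;
\item every formula of $H(s)$ that is not reducible belongs to $\Lab(s)$;
\item every reducible formula of $H(s)$ has an alternative contained in $H(s)$;
\item if $\Box_\sigma\chi\in H(s)$ and $(s,t)\in E_\sigma$, where $\sigma\in\Sigma$, then $\chi\in H(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $s$ is reachable from the root, $e\lto s$ for some entry node $e$. We have $\Gamma\subseteq\Lab(e)$ and $\RF(e)=\emptyset$. So every formula of $\RF(s)$ is principal at some node on a path witnessing $e\lto s$. This gives~(1).

Let $\varphi\in\Lab(v)$ and $v\lto s$. Either $\varphi$ is principal somewhere on the path, or $\varphi\in\Lab(s)$. This gives~(2). A reducible formula of $\Lab(s)$ lies in $\RF(s)$, by the condition on $\rForm$. So in both cases a reducible $\varphi$ is principal at a node with a successor $w\lto s$. The label of $w$ contains an alternative of $\varphi$, which gives~(3).

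For (4), we have $\Box_\sigma\chi\in\Lab(s)$ by (2). If $s\to_\sigma t$ via $w$, then $\chi\in\Lab(w)\subseteq H(t)$. If $t\to_{\sigma^-}s$ via $w$, then the last non-state on the path from $w$ to $s$ has origin $(t,\sigma^-)$ and the same label as $s$. It therefore requests $\chi$. By~\eqref{eq:fin} and (1), $\chi\in\Lab(t)\cup\RF(t)\subseteq H(t)$.\myEnd
\end{proof}

\begin{lemma}[Completeness]\label{lem:compl}
If $G$ has a consistent marking, then $X$ is $L$-satisfiable w.r.t.~$\Gamma$.
\end{lemma}
\begin{proof}
For a word $\gamma=\omega_1\ldots\omega_k$, let $E_\gamma=E_{\omega_1}\circ\cdots\circ E_{\omega_k}$, which is the identity if $k=0$. Let $M$ have the states of $G_m$ as its worlds, with
\[ p^M=\{s\mid p\in\Lab(s)\},\qquad\quad \sigma^M=\bigcup\{E_\gamma\mid\sigma\Rightarrow^*\gamma\}. \]
Since $E_{\sigma^-}=E_\sigma^{-1}$ and $S$ is symmetric, $(\sigma^-)^M=(\sigma^M)^{-1}$. If $\sigma\to\varrho_1\ldots\varrho_k$ is a rule and $\varrho_i\Rightarrow^*\gamma_i$ for all $i$, then $\sigma\Rightarrow^*\gamma_1\ldots\gamma_k$. Hence $M$ is an $L$-model. Also $E_\sigma\subseteq\sigma^M$. Putting $E_{\xi?}=(\xi?)^M$ for tests, the definition of $\aut_\alpha$ gives
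\begin{equation}\label{eq:words}
\alpha^M=\bigcup\{E_\gamma\mid\gamma\in\mL(\aut_\alpha)\}.
\end{equation}

We claim that $s\models\varphi$ for every state $s$ and every base formula $\varphi\in H(s)$. This suffices: $\Gamma\subseteq H(s)$ for all $s$, and Lemma~\ref{lem:exit} gives a state $s$ with $\nu\lto s$, for which $X\subseteq H(s)$.

We use induction on the length of $\varphi$. Constants and literals are covered by Lemma~\ref{lem:H}(2), as $s$ has no clash. Conjunctions, disjunctions and formulas $\dm{\xi?}\psi$ are covered by Lemma~\ref{lem:H}(3). Three cases remain.

\smallskip
\emph{Case $\varphi=\dm\sigma\psi$ with $\sigma\in\Sigma$.} Here $\varphi\in\Lab(s)$, so $\psi$ is in the label of a $\sigma$-successor $w$ of $s$. Take $t$ with $w\lto t$. Then $(s,t)\in\sigma^M$ and $\psi\in H(t)$, so $t\models\psi$.

\smallskip
\emph{Case $\varphi=[\alpha]\psi$.} Let $A=\aut_\alpha$ and $(s,t)\in\alpha^M$. By~\eqref{eq:words}, there are an accepting run $q_0,\ldots,q_k$ of $A$ on a word $\omega_1\ldots\omega_k$ and states $s=s_0,\ldots,s_k=t$ with $(s_{i-1},s_i)\in E_{\omega_i}$. We show that $[A,q_i]\psi\in H(s_i)$ for all $i$. For $i=0$ this is Lemma~\ref{lem:H}(3). If it holds for $i-1$, the same lemma gives $\Box_{\omega_i}[A,q_i]\psi\in H(s_{i-1})$. If $\omega_i\in\Sigma$, apply Lemma~\ref{lem:H}(4). If $\omega_i=\xi?$, then $s_{i-1}=s_i\models\xi$. As $\overline\xi$ is shorter than $\varphi$, the induction hypothesis gives $\overline\xi\notin H(s_i)$, so the other alternative $[A,q_i]\psi$ is in $H(s_i)$. Finally, $q_k\in F_A$ gives $\psi\in H(t)$, so $t\models\psi$.

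\smallskip
\emph{Case $\varphi=\dm\alpha\psi$, where $\alpha\notin\Sigma$ is not a test.} Let $A=\Aut_\alpha$. By Lemma~\ref{lem:H}(3), there are $q\in I_A$ and $v_0\lto s$ with $\theta_0=\dm{A,q}\psi\in\Lab(v_0)$. Trace $\theta_0$ along the path to $s$. If it is not realized on the way, it passes from $s$ to a successor as a formula $\dm{A,q'}\psi$. In that case prolong the path by this edge, then by a $\Diamond$-realization of $\dm{A,q'}\psi$, and then up to a state by Lemma~\ref{lem:exit}.

Either way we have a path that ends in a state, whose first state is $s$, and an initial part of which carries a $\Diamond$-realization $(v_0,\theta_0),\ldots,(v_k,\theta_k)$ with $\theta_k=\psi$. Let $s_i$ be the first state on this path at or after position $i$, so that $v_i\lto s_i$. We show $s_i\models\theta_i$ for $i=k,\ldots,0$. For $i=k$ this follows from $\psi\in H(s_k)$. Suppose $s_{i+1}\models\theta_{i+1}$.
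\begin{itemize}
\item If $v_i$ is a state, then $\theta_i=\dm\sigma\theta_{i+1}$ and $s_i\to_\sigma s_{i+1}$ for some $\sigma$, so $s_i\models\theta_i$.
\item If $v_i$ is a non-state, then $s_i=s_{i+1}$. The formula $\theta_{i+1}$ implies $\theta_i$, except when $\theta_i=\dm{\xi?}\theta_{i+1}$ is principal. In that case $\xi\in\Lab(v_{i+1})\subseteq H(s_i)$ and $\xi$ occurs in $\alpha$. So $s_i\models\xi$ by the induction hypothesis, and again $s_i\models\theta_i$.
\end{itemize}
Hence $s\models\theta_0$, and $s\models\varphi$ by~\eqref{eq:aut}.\myEnd
\end{proof}

Lemmas~\ref{lem:sound} and~\ref{lem:compl} prove Theorem~\ref{thm:main}.

\section{An ExpTime Tableau Decision Procedure for \CPDLreg}\label{sec:proc}

The procedure below is Algorithm~1 of~\cite{Nguyen11}, with the correction of Section~\ref{sec:calc} and with the order of its operations left free.
\begin{enumerate}
\item Construct a \cL-tableau $G$ for $(X,\Gamma)$.
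\item As long as possible, mark as $\Unsat$ a live node $v$ such that (U) applies to $v$, or some $\dm{A,q}\varphi\in\Lab(v)$ has no $\Diamond$-realization from $v$ through live nodes.
\item Answer ``satisfiable'' iff the root is live.
\end{enumerate}

\begin{theorem}\label{thm:proc}
Given the automata of a symmetric regular semi-Thue system with logic $L$, and finite sets $X$ and $\Gamma$ of base formulas, this procedure decides in exponential time whether $X$ is $L$-satisfiable w.r.t.\ $\Gamma$.
\end{theorem}
\begin{proof}
Suppose $X$ is $L$-satisfiable w.r.t.\ $\Gamma$, and take the marking of Lemma~\ref{lem:sound}. By~\eqref{eq:fin}, its nodes have no clash and no refused request. They have the required successors and $\Diamond$-realizations inside the marking. So none of them can be the first of them to be marked in Step~2, and the root stays live.

Conversely, suppose the root is live after Step~2. The remaining live nodes are expanded and have no $\Inc$ successors, and (U) applies to none of them. So they induce a marking of $G$, which is consistent because Step~2 has stopped. Now apply Lemma~\ref{lem:compl}.

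By Lemma~\ref{lem:size}, Step~1 takes exponential time. Step~2 marks each node at most once, and the existence of a $\Diamond$-realization is a reachability question on pairs $(v,\theta)$ with $\theta\in\Lab(v)$. So Step~2 takes time polynomial in the size of $G$.\myEnd
\end{proof}

The bound is optimal, since satisfiability is \EXPTIME-hard already for PDL~\cite{FL79}.

\section{Conclusions}\label{sec:conc}

We have reproved the soundness, completeness and \EXPTIME bound of the calculus \cL, with the handling of the status $\Sat$ corrected. Model graphs turn out to be unnecessary, because the states of any consistent marking already carry a model. Cycles of static rules are controlled by one inequality, applied with ranks for soundness and with constant weights for completeness.

The proof uses only the steps (E), (I), (C), (D), (U) and the final condition~\eqref{eq:fin}. It therefore holds for any priorities among the reductions, for early or late checking of requests, and for any amount of on-the-fly propagation of $\Unsat$. We have not examined the on-the-fly test of global consistency outlined in~\cite[Section~6]{Nguyen11}, which is not part of the two theorems.

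\end{document}
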